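\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\nmax}{n_{\max}}

\title{Stability and Waiting Time for Multiclass Multiserver-job Systems\\ in the Limit of Highly Variable Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiserver-job system, each job holds several servers at once. Under first-come-first-served (FCFS) service, the known formulas for the stability region require two job classes or a single duration distribution. Exact results on waiting time are scarcer still.

In this paper, we solve the FCFS system with any number of classes in a limit of highly variable durations. The servers and the class frequencies stay fixed, while the load spreads over more and more orders of magnitude of duration, as it does for Pareto durations whose tail index falls to one. Each class may have its own duration distribution. In this limit we derive the stability region and, under Poisson arrivals, the probability of waiting and the distribution of the order of magnitude of the waiting time. All are given by triangular systems of differential equations that can be integrated one at a time. When the classes spread their load in the same way, the stability region is a finite sum of products.

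We also prove, without taking a limit, that this sum of products gives a sufficient condition for stability whenever durations are independent of class. No better condition depends on the duration distribution only through its mean.
\end{abstract}

\section{Introduction}

A job in a computing cluster asks for some number of servers and holds all of them until it finishes. If such jobs are served in first-come-first-served (FCFS) order, a job that does not fit holds up every job behind it, so servers can be idle while work is waiting. This makes two basic questions hard: how much traffic can the system carry, and how long do jobs wait?

Computing workloads are also extremely variable. \citet{downey} found that the fraction of UNIX processes running for more than $t$ seconds decays roughly like $1/t$. Under such a law, every order of magnitude of duration carries about the same load. In Google's Borg trace, the largest 1\% of jobs consume more than 99\% of the resources \cite{tirmazi}. Variability is usually seen as one more obstacle to analysis. We show that, taken to its limit, it makes the multiserver-job system exactly solvable.

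\subsection{Prior multiserver-job models}

\citet{rumyantsev} found the stability region when all jobs share one exponential duration distribution. \citet{ghs} found it for two classes with different exponential distributions. Both results come from a product form for the \emph{saturated} system, in which the queue never runs out of jobs. \citet{ghs} report that their product form fails with three or more classes, and leave that case open. They also present stability as a step toward understanding delay. We take up both problems, in a regime at the opposite extreme from exponential durations.

\subsection{Our multiserver-job model}

There are $n$ servers and $K$ classes, where $K$ is arbitrary. Jobs arrive as a Poisson process of rate $\lambda$. A job belongs to class $i$ with probability $p_i>0$. It then needs $n_i\le n$ servers, and its duration has a general distribution that may depend on $i$. We write $S$ for the duration of a random job and $\nmax=\max_i n_i$. Our proofs also cover jobs that need several kinds of resources (Section~\ref{sec:model}).

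\subsection{Stability and waiting time}

Let $\lambda^*$ be the arrival rate at the boundary of the stability region. As an example of our results, let class $i$ have Pareto durations with tail index $\alpha$ and a fixed mean $m_i$, and let $q_i=p_im_i/E[S]$. Then
\begin{equation}\label{eq:intro}
 \lim_{\alpha\downarrow 1}\lambda^* \;=\; \frac{1}{E[S]}
 \sum_{x:\ \sum_i x_in_i\,\le\, n-\nmax} (x_1+\dots+x_K)!\,\prod_{i=1}^K\frac{q_i^{x_i}}{x_i!},
\end{equation}
where $x$ ranges over vectors of nonnegative integers. For every $\lambda$ below this limit, we also find the limits of $P(W=0)$ and of $P((\alpha-1)\log W\le y)$ for $y\ge0$, where $W$ is the stationary waiting time. They are obtained from at most $n$ first-order linear differential equations, however many classes there are.

\subsection{Novel Perspective: One time scale at a time}

We do not solve balance equations. We first set every duration to zero, and then restore the durations one job at a time, from the shortest to the longest.

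When a job's duration is restored, it is the longest in the system. Because the load is spread so thinly, it is very unlikely that any job of comparable duration is nearby. To its much shorter neighbors, the job looks like a lasting loss of servers. Its effect is therefore determined by the steady-state behavior of the same system \emph{with fewer servers}. This gives differential equations in which the independent variable is the fraction of the load restored so far. Each equation refers only to its own system and to smaller ones, so the equations can be solved in order.

\subsection{Insights from our results}

Following \cite{ghs}, we call the mean number of idle servers at the boundary of stability the \emph{wastage}. The following observations hold in our limit, and are explained in Sections~\ref{sec:erlang} and~\ref{sec:lessons}.
\begin{enumerate}[(1)]
\item Wastage can be close to $\nmax$ even if the largest jobs are rare and the cluster is large.
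\item Class frequencies and mean durations do not determine the stability region. It also matters which classes occupy which time scales.
\item The ordinary M/G/$n$ queue has an explicit counterpart of the Erlang C formula.
\end{enumerate}

\subsection{Contributions}

Our main results are the limiting stability region (Theorem~\ref{thm:stability}) and waiting-time distribution (Theorem~\ref{thm:wait}) in the high-variability limit of Definition~\ref{def:diffuse}. They allow any number of classes with distinct duration distributions, any fixed number of servers, and any load inside the limiting stability region. We know of no earlier explicit solution with this scope.

We also give two-sided bounds on $\lambda^*$ for a fixed workload in which class and duration are independent among the long jobs (Theorem~\ref{thm:bounds}). These identify the exact worst-case stability region over all class-independent duration distributions with a given mean (Corollary~\ref{cor:worst}).

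Theorems~\ref{thm:stability} and~\ref{thm:wait} come without a rate of convergence. Theorem~\ref{thm:wait} describes the order of magnitude of $W$, and not its mean. We do not give a formula for three exponential classes.

\subsection{Outline}

Section~\ref{sec:prior} reviews earlier work, Section~\ref{sec:model} defines the model, and Section~\ref{sec:overview} states our results. The proofs are in Sections~\ref{sec:cautious}, \ref{sec:saturated} and~\ref{sec:nonsaturated}. Section~\ref{sec:erlang} treats the M/G/$n$ queue, Section~\ref{sec:lessons} draws lessons about wastage, and Section~\ref{sec:conclusion} concludes.

\section{Prior work}\label{sec:prior}

\subsection{Stability in the FCFS multiserver-job model}

The saturation rule of \citet{baccellifoss} identifies $\lambda^*$ with the throughput of the saturated system. \citet{baccelli} apply it to multiserver jobs with general durations. They prove monotonicity, express $1/\lambda^*$ as a subadditive growth rate, and estimate that rate numerically. Our Lemma~\ref{lem:compare} is a version of their monotonicity property, and Theorem~\ref{thm:stability} evaluates their growth rate in the high-variability limit.

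Beyond \cite{rumyantsev,ghs}, \citet{olliaro} analyze a two-class system in which the large jobs need every server, and \citet{anggraito} give a matrix expression for two classes with two-stage Coxian durations. \citet{comte} explain the two-class product form through the structure of the transition graph.

\subsection{Waiting time in the FCFS multiserver-job model}

Exact solutions are known for two servers and exponential durations \cite{brill,filippopoulos}. \citet{reset} determine the mean response time up to an additive constant for phase-type durations, in terms of a linear system on the states of the saturated system. \citet{ayhan} find how this solution scales when every job needs one server or all of them. \citet{wang} and \citet{hong} study many-server limits with exponential durations and enough spare capacity to absorb the largest possible wastage.

\subsection{Highly variable durations in the one-server-per-job model}

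The idea that a very long job acts as a lost server comes from the study of heavy tails in multiserver queues \cite{whitt,vesilo,foss}. That work fixes the duration distribution and studies the moments and far tail of the delay. In our limit, long jobs are present on many nested scales at a typical time, and they determine the bulk of the distribution. \citet{gupta} use a separation between two time scales to show that two moments do not determine the mean delay of the M/G/$n$ queue.

\subsection{Related techniques}

Computing a derivative by adding one customer is a familiar method in light-traffic and sensitivity analysis \cite{reiman,bremaud}. The admission rule of Section~\ref{sec:cautious} is the form of trunk reservation that equalizes blocking probabilities in dropping models; see \cite{ross} for background. We also use the subadditive ergodic theorem \cite{kingman}, Loynes's construction \cite{loynes}, and the Mecke formula \cite[Theorem 4.1]{last}. The Mecke formula states that a Poisson process $\Pi$ with intensity measure $\nu$ satisfies $E[\sum_{z\in\Pi}g(z,\Pi)]=\int E[g(z,\Pi\cup\{z\})]\,\nu(dz)$ for measurable $g\ge0$.

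\section{System model}\label{sec:model}

Job $j$ has class $I_j\in\{1,\dots,K\}$ and duration $S_j\ge0$. The pairs $(I_j,S_j)$ are i.i.d.\ copies of $(I,S)$, with $p_i=P(I=i)>0$ and $0<E[S]<\infty$. We call the distribution of $(I,S)$ the \emph{workload}.

A \emph{configuration} $x\in\mathbb{Z}_{\ge0}^K$ counts the jobs of each class in service, and $|x|=\sum_ix_i$. The feasible configurations form a finite set $\F$ that is closed downward and contains every unit vector $e_i$. The main example is $\F=\{x:\sum_ix_in_i\le n\}$. With several resources, there is one such inequality for each. Let $B=\max_{x\in\F}|x|$.

We call $x$ \emph{open} if a job of any class can be added, that is, if $x+e_i\in\F$ for all $i$. In the main example, this means that at least $\nmax$ servers are idle. The \emph{$x$-system} is the system in which $x$ is permanently in service. If $x$ is open, the $x$-system is again an instance of our model. The original system is the $0$-system.

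Given release times $r_1\le r_2\le\cdots$, a schedule of start times $T_1\le T_2\le\cdots$ is \emph{valid} for the $x$-system if, for every $j$,
\begin{equation}\label{eq:valid}
 T_j\ge r_j\qquad\text{and}\qquad x+e_{I_j}+\sum_{l<j:\ T_l+S_l>T_j}e_{I_l}\ \in\ \F .
\end{equation}
FCFS makes $T_1,T_2,\dots$ in turn as small as possible. Note that a job of duration zero must still wait until it fits.

\begin{lemma}\label{lem:compare}
Let $T$ be the FCFS schedule in the $x$-system, with $x$ open.
\begin{enumerate}[(a)]
\item $T_j\le T'_j$ for every valid schedule $T'$ and every $j$.
\item Deleting jobs, shortening durations, lowering release times or lowering $x$ delays no remaining job.
\item Adding a nondecreasing sequence to a valid schedule gives a schedule that is valid for any release times it respects.
\item Lengthening one job by $d$ delays no job by more than $d$.
\item Suppose that all release times are $0$ and that all jobs before job $l$ finish by time $t\ge0$. Let $T^\circ$ be the FCFS schedule of jobs $l,l+1,\dots$ alone. Then $T_l+T^\circ_j\le T_j\le t+T^\circ_j$ for $j\ge l$.
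\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose that $T_l\le T'_l$ for all $l<j$. Any earlier job that is unfinished at time $T'_j$ under $T$ is then also unfinished under $T'$. So job $j$ fits at time $T'_j$, and $T_j\le T'_j$. In (b), the old schedule remains valid, so (a) applies. In (c), the sum in \eqref{eq:valid} can only lose terms. For (d), postpone all jobs after the lengthened one by $d$; this is valid. For (e), the times $T_j-T_l$ are valid for jobs $l,l+1,\dots$ alone, and the times $t+T^\circ_j$ validly extend $T_1,\dots,T_{l-1}$.
\end{proof}

\subsection{Saturated system}

In the saturated system, all release times are $0$. Let $A_m$ be the start time of job $m$, and let $Z_m$ be the time by which jobs $1,\dots,m$ have all finished. Then $A_m\le Z_m\le A_m+\max_{j\le m}S_j$. By Lemma~\ref{lem:compare}(e), $Z$ is subadditive and $A$ is superadditive. Hence $A_m/m$ and $Z_m/m$ converge, almost surely and in mean, to a constant $\gamma$, which we call the \emph{time per job}. It satisfies
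\begin{equation}\label{eq:gamma}
 E[A_m]\le m\gamma\le E[Z_m],\qquad E[S]/B\le\gamma\le E[S].
\end{equation}
The second pair of inequalities holds because $\frac1B\sum_{j\le m}S_j\le Z_m\le\sum_{j\le m}S_j$.

\subsection{Non-saturated system}

In the non-saturated system, job $j$ is released at its arrival time $t_j$. Arrivals form a Poisson process of rate $\lambda$ on $(0,\infty)$, independent of the classes and durations, and $N(t)$ counts the arrivals up to time $t$. The \emph{backlog} $Y(t)$ is the time from $t$ until these $N(t)$ jobs have all finished. The system is \emph{empty} when $Y(t)=0$.

Let $W(t)$ be the waiting time of an extra job that arrives at time $t$, with class drawn from $p$. Then $W(t)\le Y(t)$. By Lemma~\ref{lem:compare}(b), $W(t)$ increases stochastically to a limit $W$, and $P(W(t)\le w)\to P(W\le w)$ for every $w\ge0$. We call the system \emph{stable} if $W<\infty$ almost surely.

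The boundary of stability is $\lambda^*=1/\gamma$, by the usual argument for the saturation rule \cite{baccellifoss}. If $\lambda\gamma>1$, then $W(t)\ge A_{N(t)}-t\to\infty$. If $\lambda\gamma<1$, choose $m$ with $E[Z_m]<m/\lambda$. Serving batches of $m$ jobs one after another is then a valid schedule and a stable GI/GI/1 queue.

\subsection{The diffuse limit}

We now consider a sequence of workloads with the same $\F$ and $p$, and choose the unit of time so that $E[S]=1$. We omit the index of the sequence. Limits and $o(\cdot)$ terms refer to this sequence unless another variable is named, and $o_P(\cdot)$ is the corresponding notation for convergence in probability.

Let $\Lambda(s)=E[S;\,S\le s]$ be the \emph{load} of the jobs with duration at most $s$. Note that load is measured in job-seconds, and not in server-seconds. For $0\le u<1$ let $s(u)=\min\{s\ge0:\Lambda(s)\ge u\}$, and let $s(1)=\infty$.

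\begin{definition}\label{def:diffuse}
The sequence is \emph{diffuse} if
\[ \omega:=\sup_{s>0}E[S;\ s<S\le2s]\longrightarrow0 . \]
It has \emph{spectrum} $q(\cdot)$ if $q(u)$ is a probability vector, measurable in $u$, and
\[ E[S;\ I=i,\ S\le s(u)]\longrightarrow\int_0^uq_i(z)\,dz\qquad\text{for all $i$ and all }u\in[0,1]. \]
\end{definition}

Thus $q(u)$ is the mix of classes at the time scale that lies a fraction $u$ of the way through the load. In a diffuse sequence, $u\le\Lambda(s(u))\le u+\omega$. By Helly's selection theorem, every diffuse sequence therefore has a subsequence with a spectrum. Conversely, every spectrum occurs: give $(I,S)$ the density $q_i(L^{-1}\log s)/(Ls^2)$ for $1\le s\le e^L$, give all remaining jobs duration zero, and let $L\to\infty$.

Clearly $\Lambda(s)\le s$, and $\Lambda(s')-\Lambda(s)\le\omega(1+\log_2(s'/s))$ for $0<s<s'$. Hence, in a diffuse sequence,
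\begin{equation}\label{eq:separate}
 \text{if $\Lambda(s')-\Lambda(s)$ has a positive limit, then $s'\to\infty$ and $s=o(s')$.}
\end{equation}

\section{Overview of results}\label{sec:overview}

Let $q$ be a probability vector on the classes. Starting from $x$, add jobs with i.i.d.\ classes drawn from $q$ until the configuration is not open. Let $M_q(x)$ be the mean number of jobs added. Then $M_q(x)=0$ if $x$ is not open, and otherwise
\begin{equation}\label{eq:M}
 M_q(x)=1+\sum_iq_iM_q(x+e_i).
\end{equation}
The open configurations are closed downward, so
\[ M_q:=M_q(0)=\sum_{x\text{ open}}|x|!\,\prod_i\frac{q_i^{x_i}}{x_i!}. \]

Our first theorem concerns a single workload. It applies, for example, when the classes have Pareto tails with a common index and arbitrary scale parameters.

\begin{theorem}\label{thm:bounds}
Let $s\ge0$ satisfy $P(S>s)>0$, and suppose that $I$ and $S$ are independent conditional on $S>s$. Let
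\[ q_i=P(I=i\mid S>s),\qquad \ell=\frac{E[S;\,S\le s]}{E[S]},\qquad \delta=P(S>s)\sum_i\frac1{p_i}. \]
Then
\[ (1-\delta)\,\frac{1-\ell}{M_q}\ \le\ \frac1{\lambda^*E[S]}\ \le\ \frac{1-\ell}{M_q}+\ell . \]
\end{theorem}

Under this hypothesis, $\lambda^*\approx M_q/E[S]$ if the long jobs are rare and carry nearly all of the load.

\begin{corollary}\label{cor:worst}
Fix $\F$ and $p$. The infimum of $\lambda^*E[S]$, over all workloads in which $S$ is independent of $I$, is exactly $M_p$.
\end{corollary}

\begin{proof}
With $s=0$ we have $q=p$ and $\ell=0$, so $\lambda^*E[S]\ge M_p$. The two bounds meet as $P(S>0)\to0$.
\end{proof}

Our second theorem gives the stability region in the diffuse limit, with arbitrary dependence between class and duration. For $u\in[0,1]$, let $c(x,u)=\infty$ if $x$ is not open. For open $x$, working downward from the largest configurations and using $1/\infty=0$, define
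\begin{equation}\label{eq:c}
 c(x,u)=\int_0^u\exp\bigg(-\int_y^u\sum_i\frac{q_i(z)}{c(x+e_i,z)}\,dz\bigg)dy .
\end{equation}

\begin{theorem}\label{thm:stability}
For a diffuse sequence with spectrum $q(\cdot)$, we have $\lambda^*\to1/c(0,1)$.
\end{theorem}

Our third theorem gives the waiting time. Fix $\lambda>0$ and $v\in[0,1)$, and define $F(x,u)$ for $u\in[v,1]$ as follows. If $\lambda c(x,u)\ge1$, then $F(x,u)=0$. On the interval where $\lambda c(x,u)<1$, the function $F(x,\cdot)$ is the absolutely continuous solution of
\begin{equation}\label{eq:F}
 F(x,v)=1,\qquad
 \frac{\partial F(x,u)}{\partial u}=\lambda\sum_iq_i(u)\big[F(x+e_i,u)-\kappa_i(x,u)F(x,u)\big],
\end{equation}
where
\[ \kappa_i(x,u)=\max\bigg\{1,\ \frac{1-c(x,u)/c(x+e_i,u)}{1-\lambda c(x,u)}\bigg\}. \]
Once the functions $F(x+e_i,\cdot)$ are known, \eqref{eq:F} is a scalar linear equation, which an integrating factor solves.

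\begin{theorem}\label{thm:wait}
Consider a diffuse sequence with spectrum $q(\cdot)$, and a fixed arrival rate $\lambda<1/c(0,1)$. If the thresholds $w\ge0$ satisfy $\Lambda(w)\to v\in[0,1)$, then
\[ P(W\le w)\longrightarrow F(0,1). \]
In particular, $v=0$ gives the limit of $P(W=0)$.
\end{theorem}

Both answers simplify when the spectrum is constant.

\begin{corollary}\label{cor:constant}
For a diffuse sequence with constant spectrum $q$, we have $c(x,u)=u/M_q(x)$ for open $x$, and $\lambda^*\to M_q$. The equation in \eqref{eq:F} becomes
\begin{equation}\label{eq:Fconst}
 \frac1\lambda\frac{\partial F(x,u)}{\partial u}=\sum_iq_iF(x+e_i,u)-\frac{1+\sum_iq_i\,(M_q(x+e_i)-\lambda u)^+}{M_q(x)-\lambda u}\,F(x,u).
\end{equation}
\end{corollary}

\begin{proof}
By downward induction and \eqref{eq:M}, the integrand in \eqref{eq:c} is $(y/u)^{M_q(x)-1}$. This gives $c$. It follows that
\[ (M_q(x)-\lambda u)\,\kappa_i(x,u)=M_q(x)-M_q(x+e_i)+(M_q(x+e_i)-\lambda u)^+ . \]
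Averaging over $i$ and using \eqref{eq:M} gives \eqref{eq:Fconst}.
\end{proof}

In the main example, $c$ and $F$ depend on $x$ only through $\sum_ix_in_i$, so each consists of at most $n$ functions.

For the Pareto example, $P(S>s\mid I=i)=(b_i/s)^\alpha$ for $s\ge b_i=m_i(\alpha-1)/\alpha$. Therefore
\[ E[S;\ I=i,\ S\le s]=q_i\big(1-(b_i/s)^{\alpha-1}\big)^+ . \]
Here $\omega\le1-2^{1-\alpha}$ and $b_i^{\alpha-1}\to1$, so as $\alpha\downarrow1$ these workloads are diffuse with constant spectrum $q$. This proves \eqref{eq:intro}. The threshold $w=e^{y/(\alpha-1)}$ corresponds to $v=1-e^{-y}$. With equal means, this example also shows that the infimum in Corollary~\ref{cor:worst} is approached by strictly positive durations.

\section{Cautious system: Proof of Theorem~\ref{thm:bounds}}\label{sec:cautious}

The \emph{cautious system} is a saturated system in which the next job starts as soon as the configuration in service is open. It thus makes room for every class before it looks at the job.

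Equivalently, place $K$ jobs of duration zero, one of each class and in any order, in front of each job, and apply FCFS. The configuration can only shrink while these $K$ jobs are being admitted, so the last of them starts exactly when the configuration becomes open. By subadditivity, the cautious start times therefore satisfy $T_m/m\to\gamma_c$ almost surely, for a constant $\gamma_c>0$.

\begin{lemma}\label{lem:cautious}
Suppose that the jobs of the cautious system have classes drawn from a probability vector $q$, and durations that are independent of class with mean $\bar s\in(0,\infty)$. At every fixed time $t\ge0$, the classes in service, listed in job order, are distributed as an i.i.d.\ sequence drawn from $q$ and stopped when its configuration is first not open. Moreover, $\gamma_c=\bar s/M_q$.
\end{lemma}

\begin{proof}
Let $j_1<j_2<\cdots$ be the jobs with $T_j\le t<T_j+S_j$. We claim that $j_{k+1}$ exists if and only if $j_1,\dots,j_k$ exist and form an open configuration. If $j_{k+1}$ exists, then it started in an open configuration that contained these $k$ jobs. Conversely, the full configuration at time $t$ is not open, because otherwise the first job to start after $t$ would have started by $t$.

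The time $T_j$ depends only on jobs $1,\dots,j-1$. Hence the event
\[ \{I_{j_1}=i_1,\dots,I_{j_k}=i_k,\ j_{k+1}=j\} \]
depends only on those jobs and on $S_j$, and is independent of $I_j$. Summing over $j$, we see that whenever $j_{k+1}$ exists, its class has distribution $q$ given the classes before it. This proves the first statement.

The mean number of jobs in service is thus $M_q$ at all times. On the other hand, the integral of the number in service over $[0,T_m]$ is within $B\max_{j\le m}S_j$ of $\sum_{j\le m}S_j$. Its time average therefore tends to $\bar s/\gamma_c$ almost surely. Bounded convergence gives $M_q=\bar s/\gamma_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Call a job long if its duration exceeds $s$, and short otherwise. Cut the sequence of jobs after each long job, forming blocks. Let $\bar s=E[S\mid S>s]$, so that $P(S>s)\,\bar s=(1-\ell)E[S]$.

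For the upper bound, set the short durations to zero. By Lemma~\ref{lem:compare}(d), this lowers $\gamma$ by at most $\ell E[S]$. Run the cautious system on the long jobs, and start each short job together with the long job of its block. This schedule is valid, so Lemma~\ref{lem:cautious} gives
\[ \gamma\le P(S>s)\,\bar s/M_q+\ell E[S]. \]

For the lower bound, we may assume that $\delta<1$. Call a block complete if it contains a short job of every class. A block has no short job of class $i$ with probability $P(S>s)/P(S>s\text{ or }I=i)\le P(S>s)/p_i$. It is therefore complete with probability at least $1-\delta$, independently of the class and duration of its long job. Delete the incomplete blocks. In each complete block, keep only the long job and one short job of each class, and set these short durations to zero. No job is delayed, and what remains is the cautious system. Hence $\gamma\ge(1-\delta)P(S>s)\,\bar s/M_q$.
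\end{proof}

\section{Saturated system: Proof of Theorem~\ref{thm:stability}}\label{sec:saturated}

To \emph{truncate at $s$} means to replace every duration larger than $s$ by zero. The job itself remains in the sequence. Let $\gamma(x,s)$ be the time per job of the $x$-system truncated at $s$, with $\gamma(x,s)=\infty$ if $x$ is not open. We will prove that, for every open $x$,
\begin{equation}\label{eq:uniform}
 \sup_{0\le s\le\infty}\big|\gamma(x,s)-c(x,\Lambda(s))\big|\longrightarrow0 .
\end{equation}
Theorem~\ref{thm:stability} is the case $x=0$, $s=\infty$.

By \eqref{eq:gamma} and Lemma~\ref{lem:compare}, for open $x$ and $s<s'$,
\[ \Lambda(s)/B\le\gamma(x,s)\le\Lambda(s),\qquad
 0\le\gamma(x,s')-\gamma(x,s)\le\Lambda(s')-\Lambda(s), \]
and $\gamma(x,s)\le\gamma(x+e_i,s)$. So every subsequence has a further subsequence along which \eqref{eq:uniform} holds for \emph{some} nondecreasing 1-Lipschitz functions $c(x,\cdot)$. These satisfy $u/B\le c(x,u)\le u$ and $c(x,u)\le c(x+e_i,u)$. We work along such a subsequence, and show that these functions must be given by \eqref{eq:c}.

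\subsection{Separating the scales}\label{sec:scales}

Fix an open $x$ and a class $i$, and let $\sigma$ be a sequence of durations with $\Lambda(\sigma)\to u>0$. Write
\[ c=c(x,u),\qquad c'=c(x+e_i,u)\in[c,\infty],\qquad s_0=\sigma\sqrt\omega . \]
We have $\Lambda(\sigma)-\Lambda(s_0)\le\omega(1+\log_2\omega^{-1/2})=o(\sqrt\omega)$. Together with \eqref{eq:separate}, this gives
\begin{equation}\label{eq:gap}
 \Lambda(s_0)\to u,\qquad s_0\to\infty,\qquad s_0=o(\sigma),\qquad \sigma P(s_0<S\le\sigma)\to0 .
\end{equation}
The last statement says that a window of $O(\sigma)$ jobs is unlikely to contain a duration in $(s_0,\sigma]$.

\begin{lemma}\label{lem:lln}
In the saturated $x$-system truncated at $s_0$, we have $A_{\lceil\theta\sigma\rceil}/\sigma\to c\theta$ in probability, for each $\theta>0$.
\end{lemma}

\begin{proof}
Fix $R\ge1$, and let $m=\lceil\theta\sigma\rceil$ and $k=\lceil Rs_0\rceil$. Then $A_m$ is at least a sum of $\lfloor m/k\rfloor$ independent copies of $A_k$, and at most a sum of $\lceil m/k\rceil$ independent copies of $Z_k$. By \eqref{eq:gamma}, both $A_k$ and $Z_k$ have means within $s_0$ of $k\gamma(x,s_0)$. Both are at most the sum of $k$ truncated durations, so their second moments are at most $k^2+ks_0\le2k^2$. Since $m/k\to\infty$, Chebyshev's inequality gives $|A_m/m-c|\le1/R+o_P(1)$. Now let $R\to\infty$.
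\end{proof}

\subsection{The effect of one long job}

\begin{lemma}\label{lem:one}
In the saturated $x$-system, let job $0$ have class $i$ and duration $\sigma$, and let it be followed by i.i.d.\ jobs truncated at $s_0$. For each $\theta>0$,
\[ T_{\lceil\theta\sigma\rceil}/\sigma\longrightarrow f(\theta):=\min\{c'\theta,\ c\theta+1-c/c'\}\qquad\text{in probability.} \]
\end{lemma}

\begin{proof}
Before time $\sigma$, the later jobs see the $(x+e_i)$-system. Let $J$ be the number of them that start before time $\sigma$. If $x+e_i$ is open, then Lemma~\ref{lem:lln} for that system proves the claim for $\theta<1/c'$, and shows that $J/\sigma\to1/c'$ in probability. If $x+e_i$ is not open, then some class cannot start before time $\sigma$. In this case $E[J]\le1/\min_hp_h$, so again $J/\sigma\to0=1/c'$ in probability.

Now let $\theta>1/c'$. Job $J+1$ starts in $[\sigma,\sigma+s_0]$, and jobs $0,\dots,J+1$ finish by time $\sigma+2s_0$. Since $J+1$ is a stopping time, the jobs after it are i.i.d.\ and independent of $J$. Lemmas~\ref{lem:compare}(e) and~\ref{lem:lln} give the limit $1+c(\theta-1/c')=f(\theta)$. The case $\theta=1/c'$ follows by monotonicity.
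\end{proof}

We will restore durations in increasing order, breaking ties by index. So when a job of duration $\sigma$ is restored, the other jobs are truncated at $\sigma$, except that later jobs of duration exactly $\sigma$ are still set to zero. In Lemmas~\ref{lem:marginal} and~\ref{lem:marginalwait}, ``truncated at $\sigma$'' includes this exception.

\begin{lemma}\label{lem:marginal}
In the saturated $x$-system, let job $j$ have class $i$, and let the other jobs be i.i.d.\ and truncated at $\sigma$. Let $\Delta_{j,m}(i,\sigma)\in[0,\sigma]$ be the increase in $A_m$ when the duration of job $j$ is raised from $0$ to $\sigma$. Let $H=\lceil2\sigma/c\rceil$. Then
\[ E[\Delta_{j,m}(i,\sigma)]/\sigma\longrightarrow1-c/c',\qquad\text{uniformly in $j\ge1$ and $m\ge j+H$.} \]
\end{lemma}

\begin{proof}
All estimates below involve only the jobs within $H$ places of job $j$, which makes them uniform in $j$ and $m$. By \eqref{eq:gap}, with probability tending to one, these jobs, apart from job $j$, are unchanged by truncating at $s_0$. We work on this event.

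The start time $T_j$ does not depend on the duration of job $j$. If $j>H$, then Lemmas~\ref{lem:compare}(e) and~\ref{lem:lln} give $T_j-T_{j-H}\ge2\sigma-o_P(\sigma)$. No duration exceeds $\sigma$. So in every case, with probability tending to one, all jobs before job $j$ finish by time $T_j+s_0$.

By Lemma~\ref{lem:compare}(e), $T_{j+H}-T_j$ is then within $s_0$ of its value for jobs $j,\dots,j+H$ alone. If job $j$ has duration $0$, that value is $2\sigma+o_P(\sigma)$, by Lemma~\ref{lem:lln}. If job $j$ has duration $\sigma$, it is $f(2/c)\sigma+o_P(\sigma)=(3-c/c')\sigma+o_P(\sigma)$, by Lemma~\ref{lem:one}.

In both cases, with probability tending to one, jobs $1,\dots,j+H$ all finish by time $T_{j+H}+s_0$. Applying Lemma~\ref{lem:compare}(e) to the remaining jobs shows that the two values of $A_m-T_{j+H}$ differ by at most $s_0$. Hence $\Delta_{j,m}(i,\sigma)=(1-c/c')\sigma+o_P(\sigma)$, and bounded convergence completes the proof.
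\end{proof}

\subsection{Adding up the effects}

\begin{lemma}\label{lem:integrate}
Let $0\le u_1<u_2\le1$. Let $d(i,\sigma)$ be a sequence of measurable functions, uniformly bounded for $s(u_1)<\sigma\le s(u_2)$. Suppose that, for all but finitely many $u\in(u_1,u_2)$, we have $d(i,\sigma)\to g(i,u)$ whenever $\Lambda(\sigma)\to u$. Then
\[ E[S\,d(I,S);\ s(u_1)<S\le s(u_2)]\longrightarrow\int_{u_1}^{u_2}\sum_iq_i(u)\,g(i,u)\,du . \]
\end{lemma}

\begin{proof}
Consider the probability measure $\hat P(\cdot)=E[S;\,\cdot\,]$. For $0<u<1$ we have $\{\Lambda(S)<u\}=\{S<s(u)\}$, and every atom of $S$ has $\hat P$-mass at most $\omega$. By Definition~\ref{def:diffuse}, the distribution of $(I,\Lambda(S))$ under $\hat P$ therefore converges weakly to $q_i(u)\,du$. By Skorokhod's representation theorem, we can couple the pairs $(I,S)$ so that $(I,\Lambda(S))$ converges almost surely. The limit of $\Lambda(S)$ is uniform on $[0,1]$, so it avoids $u_1$, $u_2$ and the exceptional values. Now apply bounded convergence.
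\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:stability}}

When all durations are zero, $A_m=0$. Restore the durations in $(0,s(u)]$ in increasing order, and condition on the class and duration of the job being restored. For the $x$-system truncated at $s(u)$, we obtain
\[ \frac{E[A_m]}m=E[S\,d_m(I,S);\ 0<S\le s(u)],\qquad
 d_m(i,\sigma):=\frac1{m\sigma}\sum_{j=1}^mE[\Delta_{j,m}(i,\sigma)]\in[0,1]. \]
For a fixed workload, let $d^-$ and $d^+$ be the lower and upper limits of $d_m$ as $m\to\infty$. By Fatou's lemma, $\gamma(x,s(u))$ lies between the two values $E[S\,d^\pm(I,S);\ 0<S\le s(u)]$. The last $H$ terms of $d_m$ do not affect $d^\pm$, so Lemma~\ref{lem:marginal} applies to both. Lemma~\ref{lem:integrate} now gives
\begin{equation}\label{eq:code}
 c(x,u)=\int_0^u\sum_iq_i(z)\Big(1-\frac{c(x,z)}{c(x+e_i,z)}\Big)dz .
\end{equation}
Given the functions $c(x+e_i,\cdot)$, this is a linear equation with bounded coefficients on $[\xi,1]$, for each $\xi>0$. Solve it from the initial value $c(x,\xi)$. The term containing this value is at most $c(x,\xi)\le\xi$, so letting $\xi\to0$ gives \eqref{eq:c}. By downward induction on $|x|$, all subsequential limits agree. This proves \eqref{eq:uniform} and the theorem. \qed

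We will need one more consequence of \eqref{eq:code}.

\begin{lemma}\label{lem:strict}
For open $x$, the function $c(x,\cdot)$ is strictly increasing.
\end{lemma}

\begin{proof}
Use downward induction on $|x|$. Each term of the sum in \eqref{eq:code} is nonnegative. If $c(x,\cdot)$ were constant on an interval, then at almost every point of it some $c(x+e_i,\cdot)$ would equal that constant. One of these functions would then take the same finite value twice, contrary to the induction hypothesis.
\end{proof}

\section{Non-saturated system: Proof of Theorem~\ref{thm:wait}}\label{sec:nonsaturated}

\subsection{Proof sketch}

Call a job \emph{prompt} if it waits at most $w$. We again restore durations in increasing order, and count the prompt jobs lost at each step. Suppose that a class $i$ job of duration $\sigma$ is restored.

If $\lambda c'<1$, the remaining servers can keep up with the shorter jobs. For time $\sigma$, the fraction of prompt jobs is then that of the smaller system. If $\lambda c'>1$, a queue builds up for time $\sigma$, and is not cleared until time $\kappa_i\sigma$. Almost no job that arrives before then is prompt. These two cases give \eqref{eq:F}.

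To make this rigorous, we must show that the system forgets a disturbance quickly, uniformly over workloads. It is not enough for the disturbance to shrink to $o(\sigma)$, because $w$ is far smaller than $\sigma$. We therefore show that the system empties completely.

\subsection{Forgetting the past}

The system \emph{held until $y$} has release times $\max(t_j,y)$. For this system, we define the backlog $Y(t)$ as the larger of $(y-t)^+$ and the usual backlog.

\begin{lemma}\label{lem:relax}
Consider an instance of the model with durations at most $s>0$ and with $\lambda\gamma\le1-\eta$, where $0<\eta<1$. In the system held until $y$, let $\tau=\inf\{t\ge0:Y(t)=0\}$. There is a constant $C$, depending only on $\eta$ and $B$, such that
\[ \sup_tE[Y(t)^2]\le C(y+s)^2,\qquad E[\tau^2]\le C(y+s)^2 . \]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:relax}.
\end{proof}

Suppose that a system has backlog $y$ at time $0$. By Lemma~\ref{lem:compare}, the start times of later arrivals lie between their start times in the systems held until $0$ and until $y$. This is how we will use the next lemma.

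\begin{lemma}\label{lem:average}
In the setting of Lemma~\ref{lem:relax}, let $\phi=P(W\le w)$. Suppose that the start times lie between those in the systems held until $0$ and until $y$. Then the mean number of prompt jobs arriving in $(0,t]$ is $\lambda t\phi+O(\lambda(y+s))$, with a constant that depends only on $\eta$ and $B$.
\end{lemma}

\begin{proof}
Both held systems are empty at time $\tau$, so they agree on all later arrivals. Since $E[N(\tau)]=\lambda E[\tau]$, it suffices to treat $y=0$.

Start the system empty at time $-r$. Its backlog at time $0$ has mean $O(s)$ and is independent of later arrivals. By the argument just given, its mean number of prompt jobs in $(0,t]$ is within $O(\lambda s)$ of the number for $y=0$. By the Mecke formula, this mean is $\lambda\int_r^{r+t}P(W(z)\le w)\,dz$, which tends to $\lambda t\phi$ as $r\to\infty$.
\end{proof}

\subsection{The effect of one long job}

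Let $\phi(x,s)$ be the value of $P(W\le w)$ in the $x$-system truncated at $s$.

Consider the $x$-system truncated at $\sigma$, with $x$ open and with an extra class $i$ job arriving at time $t_0$. Let $\Delta(t_0,i,\sigma)$ be the number of jobs that cease to be prompt when the duration of the extra job is raised from $0$ to $\sigma$. With duration $\sigma$, let $t_0+\tau$ be the first time after $t_0$ at which the system is empty.

\begin{lemma}\label{lem:marginalwait}
\begin{enumerate}[(a)]
\item Suppose that $\lambda\gamma(x,\sigma)\le1-\eta$. Then only arrivals in $(t_0,t_0+\tau]$ contribute to $\Delta(t_0,i,\sigma)$. Moreover, $E[\tau^2]\le C\sigma^2$ and $E[\Delta(t_0,i,\sigma)]\le C\lambda\sigma$, where $C$ depends only on $\eta$ and $B$.
\item In the notation of Section~\ref{sec:scales}, suppose that $u>v$, $\lambda c<1$, $\lambda c'\ne1$ and $\phi(x,s_0)\to F$. If $\lambda c'<1$, suppose also that $\phi(x+e_i,s_0)\to F'$. Otherwise let $F'=0$. Then, with $\kappa=\kappa_i(x,u)$,
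\[ \frac{E[\Delta(t_0,i,\sigma)]}{\lambda\sigma}\longrightarrow\kappa F-F',\qquad\text{uniformly in }t_0 . \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:relax}, the backlog just before $t_0$ has second moment $O(\sigma^2)$. The extra job adds at most $\sigma$ to it. A second application of Lemma~\ref{lem:relax} bounds $E[\tau^2]$; setting tied durations to zero can only reduce $\tau$. At time $t_0+\tau$ the system is empty for both durations of the extra job, so later arrivals are unaffected. Hence $E[\Delta]\le\lambda E[\tau]$.

(b) Fix $R>\kappa$. All estimates below are uniform in $t_0$.

\emph{Removing jobs of comparable duration.}
Let $\Delta_R$ be the part of $\Delta$ due to arrivals up to time $t_0+R\sigma$. By (a),
\[ E[\Delta-\Delta_R]\le\lambda E[(\tau-R\sigma)^+]=O(\sigma/R). \]
Let $\Delta_R^\circ$ be the corresponding count when the other jobs are truncated at $s_0$. Then $\Delta_R=\Delta_R^\circ$ if both of the following hold: no other job with duration in $(s_0,\sigma]$ arrives within time $R\sigma$ of $t_0$, and the system truncated at $\sigma$ is empty at some time between $(t_0-R\sigma)^+$ and the extra arrival. By \eqref{eq:gap} and Lemma~\ref{lem:relax}, one of these fails with probability at most $o(1)+O(R^{-2})$.

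Both counts are at most the number of arrivals in $(t_0,t_0+\tau]$. This number has second moment at most $2\lambda^2E[\tau^2]+2\lambda E[\tau]=O(\sigma^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
 |E[\Delta]-E[\Delta_R^\circ]|\le\big(o(1)+O(1/R)\big)\sigma .
\end{equation}
Since $R$ is arbitrary, it suffices to show that $E[\Delta_R^\circ]=\lambda\sigma(\kappa F-F')+o(\sigma)$.

From now on, the other jobs are truncated at $s_0$, and time is measured from $t_0$. The backlog $Y$ just before the extra arrival has mean $O(s_0)=o(\sigma)$, and the extra job starts by time $Y$. If its duration is $0$, then by Lemma~\ref{lem:average} the mean number of prompt arrivals in $(0,R\sigma]$ is
\begin{equation}\label{eq:base}
 \lambda R\sigma F+o(\sigma).
\end{equation}
We now find the same mean when its duration is $\sigma$. Note that $w=o(\sigma)$, by \eqref{eq:separate}.

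\emph{The case $\lambda c'<1$.}
Here $\kappa=1$. Suppose first that the extra job never finishes. The later start times then lie between those in the $(x+e_i)$-system held until $0$ and until $Y$. The true system evolves in the same way before time $\sigma$, so the two have the same prompt jobs among those arriving before $\sigma-w$. By Lemma~\ref{lem:average} for the $(x+e_i)$-system, the interval $(0,\sigma]$ contributes $\lambda\sigma F'+o(\sigma)$.

The extra job finishes by time $\sigma+Y$. So the true backlog at time $\sigma$ is at most $Y$ plus the backlog of the held $(x+e_i)$-system, and has mean $O(s_0)$. By Lemma~\ref{lem:average} for the $x$-system, the interval $(\sigma,R\sigma]$ contributes $\lambda(R-1)\sigma F+o(\sigma)$. Subtracting both contributions from \eqref{eq:base} leaves $\lambda\sigma(F-F')+o(\sigma)$.

\emph{The case $\lambda c'>1$.}
Here $\kappa=(1-c/c')/(1-\lambda c)>1$. The function $f$ of Lemma~\ref{lem:one} satisfies
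\[ f(\lambda\theta)>\theta\quad\text{for }0<\theta<\kappa,\qquad f(\lambda\kappa)=\kappa . \]
Number the later arrivals $1,2,\dots$, and let $T^\circ$ be the saturated schedule of the extra job followed by these jobs. By Lemma~\ref{lem:one} and the law of large numbers for $N$, we have $T^\circ_{N(\theta\sigma)}/\sigma\to f(\lambda\theta)$ in probability. Since both sides are monotone in $\theta$ and the limit is continuous, the convergence is uniform on $[\xi,\kappa]$ for each $\xi>0$.

The true start times are at least $T^\circ$. So with probability tending to one, no job arriving in $[\xi\sigma,(\kappa-\xi)\sigma]$ is prompt. Since $\xi$ is arbitrary, the interval $(0,\kappa\sigma]$ contributes $o(\sigma)$ to the mean.

The same convergence shows that $D:=\max_{t_j\le\kappa\sigma}(t_j-T^\circ_j)^+$ is $o_P(\sigma)$. The schedule $T^\circ+Y+D$ is valid for the extra job and the arrivals up to time $\kappa\sigma$. The backlog at time $\kappa\sigma$ is therefore at most
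\[ Y+D+s_0+\big(T^\circ_{N(\kappa\sigma)}-\kappa\sigma\big)^+=o_P(\sigma). \]
Apply Lemma~\ref{lem:average}, conditional on the history up to time $\kappa\sigma$. The error term is $o_P(\sigma)$, and it is never larger than $\lambda R\sigma$. Hence the interval $(\kappa\sigma,R\sigma]$ contributes $\lambda(R-\kappa)\sigma F+o(\sigma)$. Subtracting from \eqref{eq:base} leaves $\lambda\sigma\kappa F+o(\sigma)$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:wait}}

Fix an open $x$, and let $s<s'\le\infty$ satisfy $\lambda\gamma(x,s')\le1-\eta$. Let $G_t(s)$ be the number of prompt arrivals in $(0,t]$ in the $x$-system truncated at $s$. As $t\to\infty$, we have $E[G_t(s)]/(\lambda t)\to\phi(x,s)$.

Restore the durations in $(s,s']$ in increasing order. Let $\Delta_t(t_0,i,\sigma)$ be the part of $\Delta(t_0,i,\sigma)$ due to arrivals up to time $t$. The Mecke formula gives
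\[ \frac{E[G_t(s)-G_t(s')]}{\lambda t}=\lambda E[S\,d_t(I,S);\ s<S\le s'],\qquad
 d_t(i,\sigma):=\frac1t\int_0^t\frac{E[\Delta_t(t_0,i,\sigma)]}{\lambda\sigma}\,dt_0 . \]
By Lemma~\ref{lem:marginalwait}(a), $0\le d_t\le C$. Let $d^-$ and $d^+$ be the lower and upper limits of $d_t$ as $t\to\infty$ through the integers. Replacing $\Delta_t$ by $\Delta$ does not change them, because $E[\Delta-\Delta_t]\le\lambda E[\tau^2]/(t-t_0)$. By Fatou's lemma,
\begin{equation}\label{eq:sandwich}
 \lambda E[S\,d^-(I,S);\,s<S\le s']\ \le\ \phi(x,s)-\phi(x,s')\ \le\ \lambda E[S\,d^+(I,S);\,s<S\le s'].
\end{equation}

In particular, $0\le\phi(x,s)-\phi(x,s')\le C\lambda(\Lambda(s')-\Lambda(s))$. In view of \eqref{eq:uniform}, every subsequence thus has a further subsequence along which, for every open $x$, the functions $u\mapsto\phi(x,s(u))$ converge uniformly on compact subsets of $\{u\in[0,1]:\lambda c(x,u)<1\}$. Call the limits $F(x,u)$. They are locally Lipschitz on these sets, and we set $F(x,u)=0$ elsewhere.

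Let $v<u_1<u_2\le1$ with $\lambda c(x,u_2)<1$. By Lemma~\ref{lem:strict}, the hypotheses of Lemma~\ref{lem:marginalwait}(b) hold for all but finitely many $u\in(u_1,u_2)$. Applying Lemma~\ref{lem:integrate} to both sides of \eqref{eq:sandwich} gives
\[ F(x,u_1)-F(x,u_2)=\lambda\int_{u_1}^{u_2}\sum_iq_i(u)\big[\kappa_i(x,u)F(x,u)-F(x+e_i,u)\big]du . \]
This is the differential equation in \eqref{eq:F}.

It remains to check the initial value when $\lambda c(x,v)<1$. If $v=0$, then $F(x,0)=1$, because no job waits when all durations are zero. If $v>0$ and $0<u<v$, then Lemma~\ref{lem:relax} and \eqref{eq:separate} give
\[ 1-\phi(x,s(u))\le C\,s(u)^2/w^2\longrightarrow0 . \]
So $F(x,v)=1$ by continuity.

By downward induction on $|x|$, the solution of \eqref{eq:F} is unique. All subsequential limits therefore agree, and $P(W\le w)=\phi(0,\infty)\to F(0,1)$. \qed

\section{A counterpart of the Erlang C formula}\label{sec:erlang}

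When every job needs one server, Theorem~\ref{thm:wait} has a simple probabilistic form. Let $\Gamma_0=0$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $1$.

\begin{corollary}
Consider FCFS M/G/$n$ queues with a diffuse sequence of duration distributions and a fixed offered load $a=\lambda E[S]<n$. Then
\[ P(W>0)\longrightarrow D_n(a):=E\big[(a-\Gamma_{n-1})^+;\ \Gamma_j\le j\text{ for all }j<n\big]. \]
\end{corollary}

\begin{proof}
If $x$ leaves $k$ servers idle, then $M_q(x)=k$. Take $v=0$, and write $F_k(z)$ for $F(x,u)$ with $z=\lambda u$. Then $F_k(0)=1$, and \eqref{eq:Fconst} reads
\[ F_k'=F_{k-1}-F_k\quad\text{for }z<k-1,\qquad F_k'=-\frac{F_k}{k-z}\quad\text{for }k-1<z<k . \]
The second equation says that $F_k$ falls linearly to $0$ on $[k-1,k]$. We show by induction that $F_k=1-D_k$ on $[0,k]$. This holds for $k=1$, since $D_1(z)=z$.

Let $k\ge2$. For $z\le k-1$, the condition $\Gamma_{k-1}\le k-1$ in $D_k(z)$ is redundant. Conditioning on $\Gamma_{k-1}-\Gamma_{k-2}$ gives $D_k(z)=\int_0^ze^{-t}D_{k-1}(z-t)\,dt$. Hence $D_k'=D_{k-1}-D_k$, as required. For $z\ge k-1$, the function $D_k$ is linear. It is continuously differentiable at $k-1$, because $\Gamma_{k-1}$ has a density. Its slope is therefore $D_{k-1}(k-1)-D_k(k-1)=1-D_k(k-1)$, so $D_k(k)=1$.
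\end{proof}

For example, with two servers and $a=1$, the limiting probability of waiting is $1/e$. With exponential durations it is $1/3$.

\section{Lessons learned about wastage}\label{sec:lessons}

We return to the main example, with $n$ servers. The wastage is $n-\lambda^*E[n_IS]$.

\subsection{Rare large jobs can waste almost $\nmax$ servers}

Suppose that the spectrum is a constant $q$. By Corollary~\ref{cor:constant}, the mean number of busy servers tends to $M_q\sum_iq_in_i$. By Wald's identity, this is the mean value of a random walk, with steps of size $n_i$ with probability $q_i$, when it first exceeds $n-\nmax$. Lorden's inequality \cite{lorden} states that for positive i.i.d.\ steps $X$, the mean excess over any nonnegative level is at most $E[X^2]/E[X]$. Hence, for every $n$,
\[ \nmax-\frac{\sum_iq_in_i^2}{\sum_iq_in_i}\ \le\ \text{limiting wastage}\ \le\ \nmax-1 . \]
The fraction is the average server need of the job running on a busy server. Whenever it is small compared with $\nmax$, wastage is nearly as large as it can be.

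For example, take $n_1=1$, $n_2=100$ and $n=200$. For exponential durations with rates $2$ and $1$, wastage peaks at $77$ servers as the class mix varies, and vanishes as class 2 becomes rare \cite{ghs}. In the diffuse limit, the wastage is
\[ 200-(q_1+100q_2)\Big(q_2+\sum_{k=0}^{100}q_1^k\Big), \]
which tends to $99$ as $q_2\to0$. The order of limits matters here, and the term $\delta$ in Theorem~\ref{thm:bounds} shows why. The effect arises when the largest jobs, however rare, are much more common than the long jobs that carry the load.

\subsection{Means do not determine the stability region}

Take $n=3$, $n_1=1$ and $n_2=2$, and let each class carry half of the load. The open configurations are $0$ and $e_1$. Thus $c(e_1,u)=u$, and \eqref{eq:code} gives $\partial c(0,u)/\partial u=1-q_1(u)\,c(0,u)/u$. Three spectra give three different answers:
\begin{center}
\begin{tabular}{lcc}
\hline
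Spectrum & Limit of $\lambda^*$ & Wastage\\
\hline
Class 1 on the shorter scales ($u<1/2$) & $4/3$ & $1$\\
Both classes equally on all scales & $3/2$ & $3/4$\\
Class 1 on the longer scales ($u>1/2$) & $8/5$ & $3/5$\\
\hline
\end{tabular}
\end{center}
These workloads can be given identical class frequencies and mean durations. The first row also shows that the independence assumption in Corollary~\ref{cor:worst} cannot be replaced by equality of the class means.

\section{Conclusion and Discussion}\label{sec:conclusion}

We have solved the FCFS multiserver-job system, with any number of classes, in the limit where its load is spread over many time scales. In this limit, the only effect of a job on shorter jobs is to take servers away from them. Restoring durations from shortest to longest turns this fact into equations for the stability region and for the waiting time. When durations are independent of class, the resulting stability region is also the exact worst case over all duration distributions with the same mean.

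Three questions remain. The first is to find rates of convergence in Theorems~\ref{thm:stability} and~\ref{thm:wait}, including their dependence on $n$. The second is to let the class frequencies vanish along the sequence, so that a very rare class blocks the queue only on the longer time scales. The third is whether Corollary~\ref{cor:worst} extends to waiting: among class-independent duration distributions with a given mean, does the diffuse limit maximize the probability of waiting?

\appendix

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

In this appendix we rescale time so that $s=1$, and no longer assume that $E[S]=1$. By \eqref{eq:gamma}, $\lambda E[S]\le B$. All constants depend only on $\eta$ and $B$.

\subsection{The queue is often empty}\label{app:queue}

We claim that in any instance of the model that starts empty, the probability that some job is waiting at time $t$ is at most $\lambda\gamma$.

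Let $\hat T_1=t_1$ and $\hat T_j=\max(t_j,\hat T_{j-1}+A_j-A_{j-1})$, where the $A_j$ are the saturated start times of the same jobs. By Lemma~\ref{lem:compare}(c), this schedule is valid. Suppose that some job is waiting at time $r$ under FCFS, and let $j$ be the first job with $\hat T_j>r$. Then $t_j\le r<\hat T_j$. So $r$ lies in the interval $[\hat T_{j-1},\hat T_j)$, and this interval has length $A_j-A_{j-1}$.

The total time in $[0,t]$ during which some job is waiting is therefore at most $A_{N(t)}$, where $A_0=0$. By \eqref{eq:gamma}, this has mean at most $\lambda t\gamma$. By Lemma~\ref{lem:compare}(b), the probability that some job is waiting is nondecreasing in time. The claim follows.

\subsection{The system is often empty}\label{app:empty}

Let $\zeta=\eta/2$. We claim that if $y=0$, then for all $t$,
\[ P(Y(t)=0)\ge\pi(\eta):=\zeta e^{-B/\zeta}. \]

Let $T'$ be the FCFS schedule when every duration is divided by $1-\zeta$. Let $E_1$ be the event that $T'_j\le t$ for all $j\le N(t)$. Since $\lambda\gamma/(1-\zeta)\le1-\zeta$, Appendix~\ref{app:queue} gives $P(E_1)\ge\zeta$.

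Let $E_2$ be the event that $S_j\le\zeta(t-t_j)$ for all $j\le N(t)$. The number of jobs violating this condition is Poisson with mean at most $\lambda E[S]/\zeta$, so $P(E_2)\ge e^{-B/\zeta}$. Conditioning on $E_2$ amounts to deleting the violating jobs, and deleting jobs preserves $E_1$. Hence $P(E_1\cap E_2)\ge\pi(\eta)$.

By Lemma~\ref{lem:compare}(c), the schedule $(1-\zeta)T'_j+\zeta t_j$ is valid for the original durations. On $E_1$, it starts job $j\le N(t)$ by time $t-\zeta(t-t_j)$. On $E_1\cap E_2$, all these jobs therefore finish by time $t$. This proves the claim.

\subsection{The backlog drifts downward}

Let $h=2/\eta$. Let $Z$ be the time needed to finish the jobs arriving in $(t,t+h]$ if they are released together into an empty system. By Lemma~\ref{lem:compare}(a),
\[ Y(t+h)\le(Y(t)-h)^++Z, \]
and $Z$ is independent of the history $\mathcal H_t$ of the arrivals up to time $t$.

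By \eqref{eq:gamma}, $E[Z]\le\lambda h\gamma+1\le h-1$. Also, $Z$ is at most a compound Poisson variable with jumps at most $1$ and mean at most $Bh$, so $E[e^Z]\le e^{(e-1)Bh}$. A Taylor expansion now gives a constant $\beta\in(0,1)$ with $E[e^{\beta(Z-h)}]\le1-\beta/2$. Thus
\[ E[e^{\beta Y(t+h)}\mid\mathcal H_t]\le(1-\beta/2)\,e^{\beta Y(t)}+e^{\beta h}. \]
Iterating, and writing $b=2e^{\beta h}/\beta$, we obtain
\begin{equation}\label{eq:drift}
 E[e^{\beta Y(t+kh)}\mid\mathcal H_t]\le(1-\beta/2)^ke^{\beta Y(t)}+b .
\end{equation}
In particular, $P(Y(kh)>z)\le(1+b)e^{\beta(y-z)}$. Between times $kh$ and $(k+1)h$, the backlog exceeds $Y(kh)$ by at most a copy of $Z$. This proves the bound on $E[Y(t)^2]$.

\subsection{Completing the proof}

Define $y_0$ by $e^{\beta y_0}=8b$. Choose a multiple $L$ of $h$ with $(1-\beta/2)^{L/h}\le1/2$ and $L\ge2y_0/\eta$.

Suppose that $Y(t)\le y_0$. Postpone each arrival at time $t+r$, where $0<r\le L$, to time $t+y_0+(1-y_0/L)r$. The postponed arrivals form a Poisson process on $(t+y_0,t+L]$, and all earlier jobs finish by time $t+y_0$. The rate $\lambda'=\lambda/(1-y_0/L)$ of this process satisfies $\lambda'\gamma\le1-\eta/2$. By Appendix~\ref{app:empty} and Lemma~\ref{lem:compare}(b),
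\begin{equation}\label{eq:minor}
 P(Y(t+L)=0\mid\mathcal H_t)\ge\pi:=\pi(\eta/2)\qquad\text{whenever }Y(t)\le y_0 .
\end{equation}

Let $D=10b/\pi$ and $V_k=(e^{\beta Y(kL)}+D)\,\mathbf 1\{\tau>kL\}$. Suppose that $\tau>kL$. If $Y(kL)>y_0$, then \eqref{eq:drift} gives
\[ E[V_{k+1}\mid\mathcal H_{kL}]\le\tfrac58\,e^{\beta Y(kL)}+D\le\frac{5b+D}{8b+D}\,V_k . \]
If $Y(kL)\le y_0$, then \eqref{eq:drift} and \eqref{eq:minor} give
\[ E[V_{k+1}\mid\mathcal H_{kL}]\le5b+(1-\pi)D\le(1-\pi/2)V_k . \]
Hence $P(\tau>kL)\le E[V_k]\le(e^{\beta y}+D)\rho^k$ for a constant $\rho<1$. This gives $E[\tau^2]\le C(y+1)^2$. \qed

\end{document}
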